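\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}

\title{Optimum rates for regression in infinite dimensional spaces and the geometry of the response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction error in nonparametric regression of a Banach space valued response on an infinite dimensional Gaussian covariate. For $\beta$-H\"older regression functions, the kernel estimate converges at the rate $h_n^\beta$ in every infinite dimensional response space, where $h_n$ is the radius of a ball of probability $1/n$. We show that the geometry of the response space decides whether this rate is optimum. For every separable infinite dimensional Banach lattice, the minimax rate is $(h_n/\sqrt{\log n})^\beta$ if the lattice has finite cotype, and $h_n^\beta$ otherwise. The faster rate also holds for the Schatten classes. Among weighted sums of the responses, the kernel estimate is rate optimal if and only if the response space has trivial type. For responses in $L_p$, the best weighted sum has the exact rate $(h_n(\log n)^{-\theta_p})^\beta$, where $\theta_p=\pi^{-1}\arccos|1-2/p|$. So, for finite $p\ne2$, an optimal estimate must leave the linear span of the observed responses.

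\medskip
\noindent\textit{Keywords:} Functional response, Gaussian process, Kernel estimate, Mazur map, Minimax rate, Ornstein--Uhlenbeck semigroup, Small ball probability, Type and cotype
\end{abstract}

\section{Introduction}

Consider $n$ independent copies of a pair $(X,Y)$, where the covariate $X$ and the response $Y$ take values in separable Banach spaces $\C$ and $\B$. We want to estimate $\Theta(x)=\E[Y\mid X=x]$ under a H\"older condition with exponent $\beta\in(0,1]$. For $\C=\R^q$ and a real response, the optimum rate is $n^{-\beta/(2\beta+q)}$ \citep{stone}, and the kernel estimate attains it.

Kernel estimates for functional covariates are treated in \citet{fv}, and for Hilbert space valued responses in \citet{fvv} and \citet{lian}. \citet{cc} allowed $\B$ to be a Banach space of type 2. They found the best rate of a kernel estimate at a fixed point to be $h_n^\beta$, where $-\log\PP[\|X\|\le h_n]\asymp\log n$. They stressed two features of this result: the response space has no effect on the rate, and the variance at the best bandwidth is negligible in comparison with the bias.

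Lower bounds for arbitrary estimates with a real response were obtained by \citet{mas} at a fixed point, and by \citet{meister} for the integrated error under a least favorable covariate distribution. For a given Gaussian covariate, the integrated error behaves differently. Following work by \citet{agm} and \citet{amp}, \citet{liu} found the minimax rates for Lipschitz maps between two Hilbert spaces. In our notation, they are $h_n/\log n$ for a response of fixed finite dimension and $h_n/\sqrt{\log n}$ for an infinite dimensional one.

These upper bounds rest on orthogonal expansions of Hilbert space valued functions. They do not apply when a curve is measured in the $L_1$, the $L_4$ or the supremum norm, or an operator in the trace norm. We ask for which response spaces the kernel rate is optimum, and what replaces it otherwise. The answer has the form $(h_n(\log n)^{-\theta})^\beta$, with matching upper and lower bounds up to constants. Some values of $\theta$ are given below.
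\begin{center}
\begin{tabular}{lccc}
\hline
Response space & Kernel estimate & Best weighted sum & Best estimate\\
\hline
Hilbert space & $0$ & $1/2$ & $1/2$\\
$L_p$, $1<p<\infty$ & $0$ & $\pi^{-1}\arccos|1-2/p|$ & $1/2$\\
$L_1$, trace class & $0$ & $0$ & $1/2$\\
$C[0,1]$ & $0$ & $0$ & $0$\\
\hline
\end{tabular}
\end{center}
The two entries $1/2$ in the first row are due to \citet{liu} when $\C$ is a Hilbert space and $\beta=1$. As an illustration, let $X$ be a Brownian motion in $L_2[0,1]$, $\beta=1$ and $\B=L_4[0,1]$. The three rates are then $(\log n)^{-1/2}$, $(\log n)^{-5/6}$ and $(\log n)^{-1}$. All the improvements exploit the room left by the negligible variance.

Section \ref{s:setup} describes the setup. Section \ref{s:rate} gives the minimax rates and an estimate attaining them. Weighted sums of the responses are studied in Section \ref{s:sum}. Concluding remarks are in Section \ref{s:rem}, and all proofs are in Section \ref{s:proof}.

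\section{Regression setup and estimates}\label{s:setup}

The spaces $\C$ and $\B$ are real and separable, and $\B$ is always infinite dimensional. The covariate $X$ is a centered Gaussian element of $\C$ with a known law $\mu$, and $\phi(x,h)=\PP[\|X-x\|\le h]$. The letters $c$ and $C$ denote positive constants, which may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, may depend on the model, but not on $n$ or $\Theta$. The sample size is always taken to be sufficiently large. The Euclidean norm is written $|\cdot|$.

Fix $a>0$ and $b\in\R$, and define
\[
\rho(u)=u^{-a}(\log(eu))^b\quad(u\ge1),\qquad h_n=\rho(\log n).
\]
An orthonormal basis $\{e_j\}$ of the reproducing kernel Hilbert space of $X$ gives an expansion $X=\sum_jg_je_j$, where the $g_j=g_j(X)$ are independent standard normal variables. We use two conditions on the covariate.
\begin{enumerate}[label=A(\roman*)]
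\item For some such basis, $\E\|\sum_{j\ge k}g_je_j\|\le C\rho(k)$ for all $k$.
\item For every $k$, there is a linear map $\zeta:\C\to\R^k$ such that $\zeta(X)$ is standard normal and $|\zeta(x)|\le C\sqrt k\,\|x\|/\rho(k)$.
\end{enumerate}
Our upper bounds use only A(i), and our lower bounds use only A(ii). Condition A(i) gives $\phi(0,C\rho(k))\ge e^{-Ck}$ (Proposition \ref{p:ou}), and A(ii) gives $\phi(0,c\rho(k))\le\PP[\chi^2_k\le k/100]\le e^{-k}$. Hence $h_n$ has the order of the quantity $m^{-1}(\log n)$ of \citet{cc}, with $t_2=1/a$ and $t_3=b/a$ in their notation.

\begin{example}[\textbf{Hilbert spaces}]
If $\C$ is a Hilbert space and the $k$th covariance eigenvalue is of order $\rho(k)^2/k$, both conditions follow from the Karhunen--Lo\`eve expansion. In $L_2$, this covers fractional Brownian motion ($a$ is the Hurst index, $b=0$) and the Brownian sheet on $[0,1]^q$ ($a=1/2$, $b=q-1$).
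\end{example}

\begin{example}[\textbf{Other norms}]
Condition A(ii) is preserved when the norm is increased. For Brownian motion in $L_r[0,1]$, $2\le r<\infty$, the eigenfunctions are uniformly bounded, and both conditions hold with $\rho(k)=k^{-1/2}$. Under the supremum norm, the L\'evy--Ciesielski expansion gives A(i) with $a=b=1/2$. In that case, our bounds match up to a factor $(\log\log n)^{\beta/2}$.
\end{example}

Write $Y=\Theta(X)+\xi$. Fix $\sigma\ge0$, $\eta>0$ and subspaces $V_k\subset\B$ with $\dim V_k\le k$. The model consists of all laws of $(X,Y)$ with $X\sim\mu$ that satisfy the following.
\begin{enumerate}[label=B(\roman*)]
\item $\Theta$ lies in the class $\F$ of maps $f:\C\to\B$ with $\|f(x)\|\le1$ and $\|f(x)-f(x')\|\le\|x-x'\|^\beta$ for all $x,x'$.
\item $\E[\xi\mid X]=0$, $\E[\|\xi\|^2\mid X]\le\sigma^2$, and $\E[\dist(\xi,V_k)^2\mid X]\le\sigma^2k^{-2\eta}$ for all $k$.
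\end{enumerate}
The last inequality asks for an arbitrarily small amount of regularity of the error, and it lets us treat spaces in which there is no uniform law of large numbers. It holds for Brownian errors in $L_p[0,1]$ or $C[0,1]$, with piecewise linear functions as $V_k$. It puts no restriction on the range of $\Theta$. All our lower bounds are proved with $\xi=0$.

The risk of an estimate $\widehat\Theta_n$ is the supremum over the model of
\[
\E\|\widehat\Theta_n(X)-\Theta(X)\|,
\]
where $X\sim\mu$ is independent of the sample. We call $\widehat\Theta_n(x)=\sum_iW_i(x)Y_i$ a \emph{weighted sum} when the real weights $W_i(x)$ are arbitrary measurable functions of $x$ and the whole sample, including the responses. Local polynomial, series and ridge estimates with scalar weights are of this form, however they are tuned. So is any estimate expanded in the sample principal components of the responses. A weighted sum is a \emph{local average} if $W_i\ge0$ and $\sum_iW_i\le1$. Let
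\[
R_n\le R_n^{\rm sum}\le R_n^{\rm avg}
\]
be the infima of the risk over all estimates, weighted sums and local averages, respectively.

The \emph{kernel estimate} with bandwidth $h$ has weights proportional to $K(\|x-X_i\|/h)$ that add up to one, and it is zero if all these numbers vanish. The kernel $K$ vanishes outside $[0,1]$ and lies between two positive constants on $[0,1]$.

We recall some Banach space geometry. The space $\B$ has \emph{nontrivial type} if, for some $r\in(1,2]$, we have $\E\|\sum_iU_i\|^r\le C\sum_i\E\|U_i\|^r$ for all independent centered $U_i$. It has \emph{finite cotype} if the reverse inequality holds, with some positive constant, for some finite exponent. It \emph{contains $\ell_p^N$ uniformly} if for every $N$ there is a linear map $\iota:\ell_p^N\to\B$ with $\|y\|/2\le\|\iota y\|\le\|y\|$. By Dvoretzky's theorem, $\B$ always contains $\ell_2^N$ uniformly. It contains $\ell_1^N$ uniformly exactly when its type is trivial, and $\ell_\infty^N$ uniformly exactly when it has no finite cotype \citep{mp}. We shall also use the following condition.
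\begin{enumerate}[label=C(\roman*)]
\item There is an injective map $\Psi_0$ from the unit sphere of $\B$ into the unit sphere of a separable Hilbert space such that $\Psi_0$ and $\Psi_0^{-1}$ are uniformly continuous.
\end{enumerate}
For $L_p$, $1\le p<\infty$, one may take the Mazur map $v\mapsto{\rm sign}(v)|v|^{p/2}$. Condition C(i) holds for every separable Banach lattice of finite cotype (\citealp{os,chaatit}; see \citealp[Chapter 9]{bl}). It also holds for the Schatten classes $S_p$, $1\le p<\infty$ \citep{raynaud}, and it passes to closed subspaces.

\section{Convergence rate}\label{s:rate}

We first check that the pointwise rate of \citet{cc} is also the exact order of the risk of the kernel estimate.

\begin{theorem}\label{t:kernel}
Under A(i) and A(ii), $R_n^{\rm avg}\asymp h_n^\beta$ for every $\B$. This rate is attained by the kernel estimate with bandwidth $Ch_n$, for any sufficiently large constant $C$.
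\end{theorem}

Our main upper bound is the following. It holds even in spaces of trivial type, such as $L_1$ and the trace class.

\begin{theorem}\label{t:up}
Under A(i) and C(i), $R_n\lesssim(h_n/\sqrt{\log n})^\beta$.
\end{theorem}

\subsection{Lower bounds and the optimum rate}

\begin{theorem}\label{t:low}
Under A(ii), $R_n\gtrsim(h_n/\sqrt{\log n})^\beta$ for every $\B$. If $\B$ has no finite cotype, then $R_n\gtrsim h_n^\beta$.
\end{theorem}

The proof of the first assertion is a variant of the tensor construction of \citet{liu}. Theorems \ref{t:kernel}--\ref{t:low} and the facts quoted after C(i) show that a lattice admits only two rates.

\begin{corollary}\label{c:main}
Suppose that A(i) and A(ii) hold, and that $\B$ is a separable infinite dimensional Banach lattice. Then
\[
R_n\asymp
\begin{cases}
(h_n/\sqrt{\log n})^\beta&\text{if $\B$ has finite cotype},\\
h_n^\beta&\text{otherwise}.
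\end{cases}
\]
In particular, the kernel estimate is rate optimal if and only if $\B$ has no finite cotype. The first rate also holds for every infinite dimensional closed subspace of a separable lattice of finite cotype, or of $S_p$ with $1\le p<\infty$.
\end{corollary}

\subsection{Construction of the estimate}\label{s:est}

Let $d=\lfloor\kappa\log n\rfloor$ for a small constant $\kappa>0$. For a finitely supported sequence $\gamma$ of nonnegative integers, let $H_\gamma(x)$ be the product over $j$ of the normalized Hermite polynomials of degree $\gamma_j$ in $g_j(x)$. These functions form an orthonormal basis of $L_2(\mu)$. Define
\begin{equation}\label{e:w}
w_j=\min\{(j/d)^{4a},(j/d)^a\},\qquad \ell_\gamma=\sum_jw_j\gamma_j,\qquad\Gamma=\{\gamma:\ell_\gamma\le d\}.
\end{equation}
Weighted Hermite expansions of Lipschitz maps were used by \citet{agm}, and weights with two regimes of this kind by \citet{liu}.

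Write $\|\cdot\|_q$ for the norm of vector valued functions in $L_q(\mu)$. Put $\Psi(v)=\|v\|\Psi_0(v/\|v\|)$, $\Psi(0)=0$, and
\[
\epsilon_n=(h_n/\sqrt{\log n})^\beta,\qquad m=\lceil n^{1/8}\rceil,\qquad J=\lceil\log_2n\rceil .
\]
Fix a sequence $\F_0\subset\F$ that is dense in $\F$ for $\|\cdot\|_2$. The estimate has three steps.

\emph{Step 1 (update).} Given $f\in\F_0$ and $m$ pairs $(X_i,Y_i')$, regress the transformed residuals:
\[
\widehat u=\sum_{\gamma\in\Gamma}H_\gamma\cdot\frac1m\sum_iH_\gamma(X_i)\,\Psi(Y_i'-f(X_i)).
\]
Let $f^+$ be the first element of $\F_0$ for which $\|\Psi(f^+-f)-\widehat u\|_2$ is within $\epsilon_n$ of its infimum over $\F_0$.

\emph{Step 2 (list).} Let $\mathcal N$ be a $(1/n)$-net of $\{v\in V_m:\|v\|\le n\}$ with at most $(3n^2)^m$ points. For each $(v_1,\dots,v_{Jm})\in\mathcal N^{Jm}$, set
\[
Y_i'=(Y_i-v_i)/\max\{1,\|Y_i-v_i\|\},\qquad i\le Jm.
\]
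Starting from a fixed element of $\F_0$, apply Step 1 successively to the $J$ consecutive groups of $m$ pairs. The outputs for all choices of the $v_i$ form a list $f_1,\dots,f_M$, with $\log M\le n^{1/3}$.

\emph{Step 3 (selection).} Fix a symmetric norming sequence in the unit ball of $\B^*$. Let $\varphi_{ll'}(x)$ be its first member whose value at $f_l(x)-f_{l'}(x)$ is at least $\|f_l(x)-f_{l'}(x)\|/2$. With $\varphi$ ranging over these $M^2$ functions, define
\[
S(\varphi)=\frac1{n-Jm}\sum_{i>Jm}\langle\varphi(X_i),Y_i\rangle\,\mathbb I(\|Y_i\|\le n^{1/6}),\qquad
Q(l)=\max_\varphi\Big|\int\langle\varphi,f_l\rangle\,d\mu-S(\varphi)\Big|.
\]
The estimate $\widehat\Theta_n$ is the first $f_l$ that minimizes $Q(l)$.

Maps between spheres were used to transfer spectral gap inequalities from Hilbert space by \citet{matousek} and \citet{ozawa}. Since $\Psi_0$ is only uniformly continuous, a single use of it would lose the rate. We ask it only to halve the current error, and then apply it to the new residual. Step 2 is needed because $\Psi$ does not preserve the centering of the errors. Step 3 is the minimum distance method of \citet{yatracos}.

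\section{Weighted sums of the responses}\label{s:sum}

One may hope to improve the kernel estimate simply by allowing negative weights. The next theorem says exactly when this is possible, with no structural assumption on $\B$.

\begin{theorem}\label{t:type}
Suppose that A(i) and A(ii) hold. If $\B$ has trivial type, then $R_n^{\rm sum}\asymp h_n^\beta$. If $\B$ has nontrivial type, then $R_n^{\rm sum}\lesssim(h_n(\log n)^{-\theta})^\beta$ for some $\theta>0$ depending only on $\B$.
\end{theorem}

So, for the prediction error, the kernel estimate is not rate optimal in any infinite dimensional space of type 2. In $L_p$, we can find the exact gain.

\begin{theorem}\label{t:lp}
Suppose that A(i) and A(ii) hold, and that $\B$ is an $L_p$ space with $1\le p<\infty$. Then
\[
R_n^{\rm sum}\asymp\big(h_n(\log n)^{-\theta_p}\big)^\beta,\qquad\theta_p=\frac1\pi\arccos\Big|1-\frac2p\Big| .
\]
\end{theorem}

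For $0<\theta<1/2$, the upper bounds in both theorems are attained by
\begin{equation}\label{e:lin}
\widehat\Theta_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i)Y_i,\qquad
K_n(x,x')=\sum_\gamma\psi_\theta(d^{-2\theta}\ell_\gamma)H_\gamma(x)H_\gamma(x'),
\end{equation}
where
\[
\psi_\theta(r)=\exp\big(-r-r^{1/(1-2\theta)}\big).
\]
This estimate does not depend on $\beta$, and its analysis does not use the subspaces $V_k$.

The number $\pi\theta_p$ is the angle of analyticity of the Ornstein--Uhlenbeck semigroup on $L_p$. Analyticity was used to prove vector valued spectral inequalities by \citet{mn}, and the same angle occurs in the polynomial inequalities of \citet{ei}. A related failure of dimension free spectral bounds in $L_p$ was found by \citet{hi}. The complex Gaussian functions in our lower bound are familiar from the study of this semigroup \citep{weissler,epperson}.

\section{Concluding remarks}\label{s:rem}

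The small ball probability determines the rate of the kernel estimate, but the optimum rate of prediction also depends on the norm of the response. Type decides whether weighted sums can improve on the kernel estimate. For lattices, cotype decides whether anything can. The two answers are furthest apart in $L_1$, where no weighted sum gains anything, while the estimate of Section \ref{s:est} gains as much as in a Hilbert space. These results concern the error at a random covariate value, and they do not conflict with known lower bounds at a fixed point.

We have not determined $R_n$ for spaces of finite cotype that fail C(i). For them, we have only the bounds in Theorems \ref{t:kernel}, \ref{t:low} and \ref{t:type}. Our faster estimates use the law of the covariate, and the estimate of Section \ref{s:est} is not meant for computation.

\section{Proofs and mathematical details}\label{s:proof}

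\subsection{Consequences of the conditions on the covariate}\label{s:cov}

Let $\{g_j'\}$ be an independent copy of $\{g_j\}$. For $t\ge0$, put
\[
X^t=\sum_j\big(e^{-tw_j}g_j+\sqrt{1-e^{-2tw_j}}\,g_j'\big)e_j,\qquad P_tf(X)=\E[f(X^t)\mid X].
\]
Then $X^t\sim\mu$, and $P_tH_\gamma=e^{-t\ell_\gamma}H_\gamma$ by Mehler's formula. The last identity defines $P_t$ on finite Hermite sums for complex $t$.

\begin{proposition}\label{p:ou}
Under A(i), there is a constant $C_0$ such that for all integers $d\ge1$, all $t\ge0$ and $1\le q<\infty$,
\[
\sum_\gamma e^{-\ell_\gamma}\le e^{C_0d},\qquad(\E\|X-X^t\|^q)^{1/q}\le C_q\sqrt t\,\rho(d),\qquad\phi(0,C\rho(d))\ge\tfrac14e^{-C_0d}.
\]
\end{proposition}

\begin{proof}
The logarithm of the sum is
\[
-\sum_j\log(1-e^{-w_j})\le-d\int_0^\infty\log\big(1-e^{-\min\{s^{4a},s^a\}}\big)\,ds=:C_0d,
\]
and the integral is finite.

The coordinates of $X-X^t$ are independent normal variables with variances at most $2tw_j$. Split them into blocks $u\le j<2u$, where $u=1,2,4,\dots$. By the contraction principle and A(i), the expected norm of a block is at most $C\sqrt{tw_{2u}}\,\rho(u)$. Since $\rho(u)\le C\rho(d)\max\{(u/d)^{-3a/2},(u/d)^{-3a/4}\}$, this is at most
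\[
C\sqrt t\,\rho(d)\min\{(u/d)^{a/2},(u/d)^{-a/4}\}.
\]
Summing over $u$ proves the second bound for $q=1$. The equivalence of Gaussian moments gives it for all $q$.

The pair $(X,X^1)$ has the density $\sum_\gamma e^{-\ell_\gamma}H_\gamma\otimes H_\gamma$ with respect to $\mu\otimes\mu$, with squared $L_2$ norm at most $e^{C_0d}$. Let $r=2\E\|X-X^1\|$, and let $X'$ be an independent copy of $X$. The Markov and the Cauchy--Schwarz inequalities give
\[
\tfrac14\le\PP[\|X-X^1\|\le r]^2\le e^{C_0d}\,\PP[\|X-X'\|\le r]\le e^{C_0d}\phi(0,r),
\]
because $X-X'$ has the law of $\sqrt2X$.
\end{proof}

For the upper bounds, we always take $(C_0+2)\kappa\le1/100$. Then $\rho(d)\asymp h_n$ and $|\Gamma|\le e^{(C_0+1)d}\le n^{1/100}$. Also, for $f\in\F$ and $t\ge0$,
\begin{equation}\label{e:stab}
\|f-P_tf\|_q\le(\E\|f(X)-f(X^t)\|^q)^{1/q}\le C_q(\sqrt t\,h_n)^\beta .
\end{equation}

For the lower bounds, let $k=\lceil\kappa'\log n\rceil$ for a large constant $\kappa'$, and take $\zeta$ from A(ii). Put $z(x)=\zeta(x)/\sqrt k$, $Z_0=z(X)$ and $Z_i=z(X_i)$. The map $z$ has Lipschitz constant at most $C/h_n$. Suppose that $F:\R^k\to\B$ is bounded by $C$ and has Lipschitz constant at most $C\Lambda$, where $\Lambda\ge1$. Since $\min\{1,y\}\le y^\beta$ for $y\ge0$,
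\begin{equation}\label{e:scale}
c\,(h_n/\Lambda)^\beta\,F\circ z\in\F .
\end{equation}
For $v\in\{-1,1\}^k$, let $O_v$ be the corresponding closed orthant of $\R^k$. Let $\mathcal E$ be the event that $Z_0,\dots,Z_n$ lie in distinct orthants, all their coordinates have modulus at least $n^{-2}$, and
\[
0.9\le|Z_i|^2\le1.1,\qquad|\langle Z_i,Z_l\rangle|\le0.1\quad(i\ne l).
\]
Bernstein's inequality and a union bound give $\PP[\mathcal E^c]\le Cn^2e^{-ck}+Ck^{3/2}/n$. This tends to zero when $\kappa'$ is large.

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{t:kernel}]
By Proposition \ref{p:ou}, $\phi(0,r)\ge n^{-1/64}$ for some $r\lesssim h_n$. Let $U$ be the unit ball of the reproducing kernel Hilbert space, and $\Phi$ the standard normal distribution function. We use two standard facts \citep{ls}. The first is $\mu(A+uU)\ge\Phi(\Phi^{-1}(\mu(A))+u)$ for closed $A$. The second is $\phi(y,r)\ge e^{-u^2/2}\phi(0,r)$ for $y\in uU$. Take $u^2=(\log n)/8$. By the first fact, $X$ is within distance $r$ of $uU$ with probability at least $1-n^{-1/64}$. By the second, $\phi(X,2r)\ge n^{-1/2}$ on this event. So, for a bandwidth $h=Ch_n\ge2r$, the number $N$ of the $X_i$ within distance $h$ of $X$ satisfies $\PP[N<n^{1/4}]\lesssim n^{-1/64}$.

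Condition on all the covariates. The expected error is always at most $2+\sigma$. If $N\ge n^{1/4}$, the bias is at most $h^\beta$, and $\sum_iW_i^2\le Cn^{-1/4}$. Let $\xi_i'$ be a measurably chosen nearest point to $\xi_i$ in $V_m$, minus its conditional mean, where $m=\lceil n^{1/8}\rceil$. By B(ii), $\E[\|\xi_i-\xi_i'\|\mid X_i]\le2\sigma m^{-\eta}$. By John's theorem, the norm of $V_m$ is within a factor $\sqrt m$ of a Euclidean norm. The conditional expectation of $\|\sum_iW_i\xi_i\|$ is therefore at most $C(mn^{-1/4})^{1/2}+2\sigma m^{-\eta}$. This proves the upper bound.

For the lower bound, let $F(y)=\iota(y/\max\{2,|y|\})$, where $\iota$ embeds $\ell_2^k$ in $\B$. On $\mathcal E$, we have $F(Z_i)=\iota Z_i/2$, and the weights of a local average satisfy $\langle Z_0-\sum_iW_iZ_i,Z_0\rangle\ge0.8$. Hence $\|F(Z_0)-\sum_iW_iF(Z_i)\|\ge c$. Now apply \eqref{e:scale} with $\Lambda=1$ and $\xi=0$.
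\end{proof}

\begin{proof}[Proof of Theorem \ref{t:up}]
In Step 2, consider the choice in which $v_i$ is the first point of $\mathcal N$ nearest to $\xi_i$. This choice is unknown to the statistician, but its output belongs to the list. The corresponding pairs $(X_i,Y_i')$ are i.i.d., with $\|Y_i'\|\le1$ and
\[
\|Y_i'-\Theta(X_i)\|\le2\min\{1,\|\xi_i-v_i\|\}.
\]
If $\|\xi_i\|\le n/2$, then $\|\xi_i-v_i\|\le\dist(\xi_i,V_m)+1/n$. Thus B(ii) gives
\[
\E\|Y_i'-\Theta(X_i)\|^2\le C(m^{-2\eta}+n^{-2})\le\epsilon_n^2 .
\]
Apply Lemma \ref{l:step} to each of the $J$ groups, conditionally on the earlier ones. We get
\begin{equation}\label{e:list}
\E\min_l\|f_l-\Theta\|_2\le2^{1-J}+C\epsilon_n\lesssim\epsilon_n .
\end{equation}

Let $\Delta=\max_\varphi|S(\varphi)-\int\langle\varphi,\Theta\rangle\,d\mu|$. The functions $\varphi$ depend only on the first $Jm\le n/2$ observations. The truncation in $S$ causes a bias of at most $n^{-1/6}\E\|Y\|^2$. Hoeffding's maximal inequality then gives
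\[
\E\Delta\le Cn^{-1/6}+Cn^{1/6}\sqrt{\log(2M^2)/n}\lesssim n^{-1/6}.
\]
For every $l$, we have $Q(l)\le\|f_l-\Theta\|_1+\Delta$. If $\hat l$ is the selected index, testing with $\varphi_{\hat l l}$ gives $\|f_{\hat l}-f_l\|_1\le2(Q(\hat l)+Q(l))\le4Q(l)$. Therefore
\[
\|\widehat\Theta_n-\Theta\|_1\le5\min_l\|f_l-\Theta\|_1+4\Delta,
\]
and \eqref{e:list} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
For $p=2$ and $p=\infty$, we construct a map $\chi=(\chi_v)_{v\in\{-1,1\}^k}$ from $\R^k$ into the unit sphere of $\ell_p^{2^k}$ such that
\begin{equation}\label{e:supp}
\PP[\chi_v(Z_0)\ne0]\le e^{-ck}\le1/(4n)\quad\text{for all }v .
\end{equation}

For $p=2$, let $f(s)=\sin(\pi(1+\bar s)/4)$, where $\bar s$ is the point of $[-1,1]$ nearest to $s$, and put $\chi_v(y)=\prod_jf(\sqrt k\,v_jy_j)$. As $f(s)^2+f(-s)^2=1$, the vector $\chi(y)$ is a tensor product of $k$ unit vectors. Its partial derivatives are thus orthogonal, and their norms are at most $\sqrt k$. So $\chi$ is $\Lambda$-Lipschitz with $\Lambda=\sqrt k$. The probability in \eqref{e:supp} equals $\Phi(1)^k$.

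For $p=\infty$, put $\chi_v(y)=(1-4\dist(y,O_v))_+$, so that $\Lambda=4$. The variable $\dist(Z_0,O_v)^2$ is an average of $k$ i.i.d.\ nonnegative variables with a fixed law and mean $1/2$. Hence \eqref{e:supp} follows from Chernoff's bound.

Let $\iota$ embed $\ell_p^{2^k}$ in $\B$. Such a map always exists for $p=2$, and it exists for $p=\infty$ when $\B$ has no finite cotype. Take independent uniform signs $s_v$, let $F=\iota((s_v\chi_v)_v)$, define $\Theta$ by \eqref{e:scale}, and let $\xi=0$. Let $I$ be the set of those $v$ for which $\chi_v(Z_1)=\dots=\chi_v(Z_n)=0$. Given the covariates, reversing the signs indexed by $I$ preserves both the law of the signs and the observed data. It moves $F(Z_0)$ by at least the $\ell_p$ norm of $(\chi_v(Z_0))_{v\in I}$. The set $I$ is independent of $Z_0$, and $\PP[v\in I]\ge3/4$ by \eqref{e:supp}. By Jensen's inequality, this norm has expectation at least $3/4$. The triangle inequality now shows that the error of any estimate, averaged over the signs, is at least $c(h_n/\Lambda)^\beta$.
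\end{proof}

\begin{proof}[Proof of Theorem \ref{t:type}]
If $\B$ has nontrivial type, the assertion follows from Lemmas \ref{l:sector} and \ref{l:lin}. Suppose that its type is trivial. The upper bound is given by Theorem \ref{t:kernel}.

Choose a smooth compactly supported function $f(s)=\int\hat f(t)e^{its}dt$ that equals $1$ on $[0.9,1.1]$ and $0$ on $[-0.1,0.1]$. Let $p_k$ be the standard normal density on $\R^k$. For $y\in\R^k$, define two functions of $(t,u)\in\R\times\R^k$ by
\[
F(y)=|\hat f(t)|\,p_k(u-ty),\qquad G(y)=\frac{\hat f(t)}{|\hat f(t)|}\,e^{i\langle u,y\rangle},
\]
with $0/0=0$. As a map into $L_1$, $F$ is bounded by $\int|\hat f|$ and has Lipschitz constant at most $\int|t\hat f(t)|dt$. Further, $|G(y)|\le1$ and
\[
\iint F(y')G(y)\,du\,dt=e^{-|y|^2/2}f(\langle y,y'\rangle).
\]
On $\mathcal E$, the functional $G(Z_0)$ annihilates $F(Z_1),\dots,F(Z_n)$, and its value at $F(Z_0)$ is at least $e^{-1}$. Lemma \ref{l:span}, with $p=1$ and $\Lambda=1$, gives the lower bound.
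\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lp}]
The case $p=1$ is contained in Theorem \ref{t:type}. For $p=2$, the lower bound is given by Theorem \ref{t:low}. For the upper bound, use \eqref{e:lin} with $K_n=\sum_{\gamma\in\Gamma}H_\gamma\otimes H_\gamma$. Its integrated variance is at most $C|\Gamma|/n$, and its bias is at most $C\epsilon_n$ by \eqref{e:stab} and \eqref{e:proj} below.

Now let $1<p<\infty$ and $p\ne2$. Lemmas \ref{l:sector} and \ref{l:lin} give the upper bound. For the lower bound, we use the complementary angle. Put $\theta'=1/2-\theta_p$, so that $\sin\pi\theta'=|1-2/p|$, and let $\nu$ be the measure that Lemma \ref{l:laplace} gives for $\theta'$.

Let $\tau=\sqrt{p-1}/p$. For $\alpha=1/p$, we have $\alpha(1-\alpha)=\tau^2$. For $\alpha=1/p\pm i\tau$,
\[
\alpha(1-\alpha)=\tau\big(2\tau\pm i(1-2/p)\big).
\]
These two numbers are $\tau e^{i\pi\theta'}$ and $\tau e^{-i\pi\theta'}$ in some order, because $4\tau^2+(1-2/p)^2=1$. Hence $|\nu|$-almost every $t$ can be written as $t=s_t^2\alpha_t(1-\alpha_t)$, where $\alpha_t$ is one of these three values of $\alpha$ and $0<s_t\le C|t|^{1/2}$.

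On pairs $(t,u)$ with $u\in\R^k$, consider the measure $d\lambda=(1+s_t)\,d|\nu|(t)\,\pi^{-k/2}du$. Its first factor is finite by Lemma \ref{l:laplace}. With $\Lambda=(4\log n)^{\theta_p}$, define
\[
F(y)=\frac{\exp(-\alpha_t|u-s_t\Lambda y|^2)}{1+s_t},\qquad
G(y)=\frac{d\nu}{d|\nu|}(t)\exp\big(-(1-\alpha_t)|u-s_t\Lambda y|^2\big).
\]
Since ${\rm Re}\,\alpha_t=1/p$, the norms of $F(y)$ in $L_p(\lambda)$ and of $G(y)$ in $L_{p/(p-1)}(\lambda)$ are constants not depending on $y$ or $k$. The derivative of $e^{-\alpha_t|u|^2}$ in a unit direction $e$ is $-2\alpha_t\langle u,e\rangle e^{-\alpha_t|u|^2}$. Its norm in $L_p(\pi^{-k/2}du)$ is given by a one dimensional Gaussian moment. So $F$ has Lipschitz constant at most $C\Lambda$, with $C$ independent of $k$.

Completing the square gives
\[
\pi^{-k/2}\int e^{-\alpha|u-y'|^2-(1-\alpha)|u-y|^2}du=e^{-\alpha(1-\alpha)|y-y'|^2}.
\]
Consequently,
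\[
\int F(y')G(y)\,d\lambda=\int e^{-t\Lambda^2|y-y'|^2}d\nu(t)=\psi_{\theta'}(\Lambda^2|y-y'|^2).
\]
This equals $1$ for $y=y'$. Since $1-2\theta'=2\theta_p$, it is at most $\exp(-\Lambda^{1/\theta_p})=n^{-4}$ for $|y-y'|\ge1$. On $\mathcal E$, we have $|Z_0-Z_i|\ge1$ for all $i\ge1$. So, if $\max_i|W_i|\le n^2$, the value of $G(Z_0)$ at $F(Z_0)-\sum_iW_iF(Z_i)$ is at least $1-1/n$. Separating real and imaginary parts, we may regard $F$ as a map into a real $L_p$ space. Lemma \ref{l:span} completes the proof.
\end{proof}

\subsection{Results required to prove Theorem \ref{t:up}}

\begin{lemma}\label{l:psi}
Under C(i), for every $\delta>0$ there is $C_\delta$ such that for all $v,v'\in\B$,
\begin{align}
\|\Psi(v)-\Psi(v')\|&\le\delta\|v\|+C_\delta\|v-v'\|,\label{e:psi1}\\
\|v-v'\|&\le\delta\|v\|+C_\delta\|\Psi(v)-\Psi(v')\|.\label{e:psi2}
\end{align}
\end{lemma}

\begin{proof}
Choose $\tau\in(0,1)$ such that $\Psi_0$ sends points at distance at most $2\tau$ to points at distance at most $\delta$. If $\|v-v'\|<\tau\|v\|$, the normalized vectors are within $2\tau$ of each other, and the left side of \eqref{e:psi1} is at most $\delta\|v\|+\|v-v'\|$. Otherwise, it is at most $\|v\|+\|v'\|\le(1+2/\tau)\|v-v'\|$. The map $\Psi$ preserves norms, and its inverse is the homogeneous extension of $\Psi_0^{-1}$. So the same argument proves \eqref{e:psi2}.
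\end{proof}

\begin{lemma}\label{l:step}
Assume A(i) and C(i). Let the pairs $(X_i,Y_i')$, $i\le m$, be i.i.d.\ with $X_i\sim\mu$, $\|Y_i'\|\le1$ and $\E\|Y_i'-\Theta(X_i)\|^2\le\epsilon_n^2$, where $\Theta\in\F$. Then, for every $f\in\F_0$, the update in Step 1 satisfies
\[
\E\|f^+-\Theta\|_2\le\tfrac12\|f-\Theta\|_2+C\epsilon_n .
\]
\end{lemma}

\begin{proof}
Write $D(u)=(\E\|u(X)-u(X^{1/d})\|^2)^{1/2}$, and let $\Pi$ be the Hermite projection with index set $\Gamma$. If $u$ is Hilbert space valued with Hermite coefficients $u_\gamma$, then
\begin{equation}\label{e:proj}
D(u)^2=2\sum_\gamma(1-e^{-\ell_\gamma/d})\|u_\gamma\|^2\ge\|u-\Pi u\|_2^2 .
\end{equation}
Put $v=\Theta-f$, $u=\Psi\circ v$ and $\bar u(X_1)=\E[\Psi(Y_1'-f(X_1))\mid X_1]$. Both $\Theta$ and $f$ lie in $\F$, so $D(v)\le C\epsilon_n$ by \eqref{e:stab}. We decompose
\[
\widehat u-u=(\widehat u-\Pi\bar u)+\Pi(\bar u-u)+(\Pi u-u).
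\]
The transformed residuals have norm at most $2$. Hence $\E\|\widehat u-\Pi\bar u\|_2^2\le4|\Gamma|/m\le\epsilon_n^2$. By \eqref{e:psi1} and \eqref{e:proj},
\[
\|\bar u-u\|_2\le\delta\|v\|_2+C_\delta\epsilon_n,\qquad
\|\Pi u-u\|_2\le D(u)\le\delta\|v\|_2+C_\delta D(v).
\]
Therefore $\E\|\widehat u-u\|_2\le2\delta\|v\|_2+C_\delta'\epsilon_n$.

By \eqref{e:psi1}, composition with $\Psi$ is continuous for $\|\cdot\|_2$. As $\F_0$ is dense in $\F$, the infimum in Step 1 is at most $\|u-\widehat u\|_2$. Thus $\|\Psi(f^+-f)-u\|_2\le2\|\widehat u-u\|_2+\epsilon_n$. Now apply \eqref{e:psi2}, with $1/4$ in place of $\delta$, to $v$ and $f^+-f$. This gives
\[
\E\|f^+-\Theta\|_2\le\tfrac14\|v\|_2+C_{1/4}\big(4\delta\|v\|_2+(2C_\delta'+1)\epsilon_n\big).
\]
Take $\delta=1/(16C_{1/4})$.
\end{proof}

\subsection{Results required to prove Theorems \ref{t:type} and \ref{t:lp}}

\begin{lemma}\label{l:laplace}
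For $0<\theta<1/2$, there is a complex measure $\nu$, carried by the point $1$ and the two rays $\arg t=\pm\pi\theta$, such that $\int(1+|t|^{1/2})\,d|\nu|<\infty$ and
\[
\psi_\theta(r)=\int e^{-tr}d\nu(t)\quad\text{for all }r\ge0 .
\]
\end{lemma}

\begin{proof}
Let $q=1/(1-2\theta)>1$ and $\omega=\pi/(2q)=\pi/2-\pi\theta$. The function $f(z)=e^{-z}(e^{-z^q}-1)$ is holomorphic in the sector $|\arg z|<\omega$ and continuous on its closure, where $|f(z)|\le2e^{-{\rm Re}\,z}$. For $r>0$, Cauchy's formula gives
\[
f(r)=\frac1{2\pi i}\sum_\pm\pm\int_0^\infty\frac{e^{\pm i\omega}f(se^{\pm i\omega})}{r-se^{\pm i\omega}}\,ds .
\]
Since $\omega+\pi\theta=\pi/2$, we have
\[
\frac{e^{\pm i\omega}}{r-se^{\pm i\omega}}=\pm i\int_0^\infty\exp(-rue^{\pm i\pi\theta})\,e^{\pm ius}du .
\]
By Fubini's theorem,
\[
f(r)=\frac1{2\pi}\sum_\pm\int_0^\infty\exp(-rue^{\pm i\pi\theta})f_\pm(u)\,du,\qquad
f_\pm(u)=\int_0^\infty e^{\pm ius}f(se^{\pm i\omega})\,ds .
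\]
As $q>1$, the function $s\mapsto f(se^{\pm i\omega})$ vanishes at $0$ together with its first derivative, and its second derivative is integrable. Two integrations by parts give $|f_\pm(u)|\le C/(1+u^2)$. Let $\nu$ have the densities $f_\pm/(2\pi)$ on the two rays and a unit mass at $1$. The identity extends to $r=0$ by continuity.
\end{proof}

Below, $\B_{\mathbb C}$ is the complexification of $\B$. For an $L_p$ space, we take the usual complex $L_p$ space.

\begin{lemma}\label{l:sector}
In each of the following cases, $P_t$ has norm at most $2$ on $L_q(\mu;\B_{\mathbb C})$ for all $d$ and all $t$ with $|\arg t|\le\pi\theta$.
\begin{enumerate}[label=(\alph*)]
\item $\B$ is an $L_p$ space, $1<p<\infty$, $q=p$ and $\theta=\theta_p$.
\item $\B$ has nontrivial type, $q=2$, and $\theta\in(0,1/2)$ is a constant depending only on $\B$.
\end{enumerate}
\end{lemma}

\begin{proof}
A symmetric Markov semigroup is contractive on complex $L_p$ for $|\arg t|\le\arccos|1-2/p|$ \citep{lp}, the boundary rays being included by continuity. Together with Fubini's theorem, this proves (a).

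For (b), we use the theorem of \citet{pisier}, in the Gaussian form that follows from the central limit theorem. It gives a constant $A\ge1$ such that, in any number of Gaussian variables, the projection onto the chaos of order $j$ has norm at most $A^j$ on the space of square integrable $\B_{\mathbb C}$-valued functions.

For a matrix $S$, let $T(S)$ be the operator that acts as $S^{\otimes j}$ on the chaos of order $j$. Then $T(SS')=T(S)T(S')$. If $S$ is a real contraction, $T(S)$ is a Mehler averaging operator, and it has norm at most $1$. With $\delta=1/(2A)$, the norm of $T(i\delta I)$ is at most $\sum_j(A\delta)^j=2$. By Fubini's theorem, so is the norm of $T(I\oplus i\delta I)$.

Let $\tan\pi\theta=\delta$ and $|\arg t|\le\pi\theta$. Write $e^{-tw_j}=x_j+i\delta y_j$ with $x_j,y_j$ real, and $u_j=w_j{\rm Re}\,t$. Then $|x_j|+|y_j|\le e^{-u_j}(1+u_j)\le1$. Let $S:\R^N\to\R^N\oplus\R^N$ have the two diagonal blocks ${\rm diag}(|x_j|^{1/2})$ and ${\rm diag}(|y_j|^{1/2})$. Define $S'$ in the same way, with the signs of $x_j$ and $y_j$ inserted. Both are real contractions, and
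\[
{\rm diag}(e^{-tw_j})_{j\le N}=S^{\top}(I\oplus i\delta I)S'.
\]
This proves the bound on polynomials in $g_1,\dots,g_N$ for every $N$, and these are dense.
\end{proof}

\begin{lemma}\label{l:lin}
Assume A(i). Suppose that $\B$ has type $r\in(1,2]$, and that the conclusion of Lemma \ref{l:sector} holds with some $q\in(1,\infty)$ and $\theta\in(0,1/2)$. If $(C_0+2)\kappa\le1-1/r$, the risk of the estimate \eqref{e:lin} is at most $C(h_nd^{-\theta})^\beta$.
\end{lemma}

\begin{proof}
For $\ell\ge0$, we have $(d^{-2\theta}\ell)^{1/(1-2\theta)}=d(\ell/d)^{1/(1-2\theta)}\ge\ell-d$. By Proposition \ref{p:ou}, the series for $K_n$ converges in $L_2(\mu\otimes\mu)$, with squared norm at most $e^{(C_0+2)d}\le n^{1-1/r}$. Let $\bar\Theta(x)=\int K_n(x,x')\Theta(x')\,d\mu(x')$. The type inequality, applied given $X$, and the bound $\E[\|Y_1\|^2\mid X_1]\le(1+\sigma)^2$ yield
\[
\E\|\widehat\Theta_n(X)-\bar\Theta(X)\|\le Cn^{1/r-1}\big(\E[K_n(X,X_1)^2\|Y_1\|^2]\big)^{1/2}\le Cn^{-(1-1/r)/2}.
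\]
This term is negligible, and it remains to bound the bias.

The family $P_t$ is strongly continuous on the closed sector, since it is bounded and finite Hermite sums are dense. For $t\ne0$ in the sector, put $s=|t|$ and $f=s^{-1}\int_0^sP_u\Theta\,du$. Comparing Hermite coefficients, we get
\[
f-P_tf=\frac1s\int_0^tP_z(\Theta-P_s\Theta)\,dz,
\]
where the integral is along a line segment. So, by \eqref{e:stab},
\[
\|\Theta-P_t\Theta\|_q\le3\|\Theta-f\|_q+2\|\Theta-P_s\Theta\|_q\le C(|t|^{1/2}h_n)^\beta .
\]
Let $\nu$ be as in Lemma \ref{l:laplace}. Its total mass is $\psi_\theta(0)=1$, and another comparison of coefficients gives $\Theta-\bar\Theta=\int(\Theta-P_{td^{-2\theta}}\Theta)\,d\nu(t)$. Hence
\[
\|\Theta-\bar\Theta\|_q\le C(h_nd^{-\theta})^\beta\int|t|^{\beta/2}d|\nu|(t)\le C(h_nd^{-\theta})^\beta .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:span}
Assume A(ii), and let $\B$ contain $\ell_p^N$ uniformly, where $1\le p<\infty$. Suppose that $F$ maps $\R^k$ into a real separable $L_p$ space, is bounded by $C$, and has Lipschitz constant at most $C\Lambda$ with $\Lambda\ge1$. Suppose also that on $\mathcal E$,
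\begin{equation}\label{e:far}
\Big\|F(Z_0)-\sum_{i=1}^nW_iF(Z_i)\Big\|\ge c\quad\text{whenever }\max_i|W_i|\le n^2 .
\end{equation}
Then $R_n^{\rm sum}\gtrsim(h_n/\Lambda)^\beta$.
\end{lemma}

\begin{proof}
On a separable $L_p$ space, the identity is the pointwise limit of a sequence of contractive averaging projections, each with range isometric to some $\ell_p^N$. Choose one of them, say $E$, with $\PP[\|F(Z_0)-EF(Z_0)\|>n^{-4}]\le n^{-2}$. Then, with probability tending to one, $\mathcal E$ occurs and \eqref{e:far} holds for $EF$ with $c/2$ in place of $c$.

To exclude large weights, define
\[
F'(y)=\big(\min\{1,\dist(y,\R^k\setminus O_v)\}\big)_v\in\ell_p^{2^k}.
\]
This vector has at most one nonzero coordinate, so $F'$ is bounded by $1$ and is $2$-Lipschitz. On $\mathcal E$, the vectors $F'(Z_i)$ have disjoint supports and norms at least $n^{-2}$. Hence $\|F'(Z_0)-\sum_iW_iF'(Z_i)\|\ge n^{-2}\max_i|W_i|$.

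Let $\widetilde F=\iota(EF,F')$, where $\iota$ embeds $\ell_p^{N+2^k}$ in $\B$. With probability tending to one, $\widetilde F(Z_0)$ is at distance at least $\min\{c/4,1/2\}$ from the linear span of $\widetilde F(Z_1),\dots,\widetilde F(Z_n)$. Apply \eqref{e:scale} to $\widetilde F$, with $\xi=0$.
\end{proof}

\end{document}
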